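# Content Platform GenAI Regulation via Compensation Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chaimanowong (2026), a platform that cannot detect AI-generated content encourages human creation by paying a bonus on all content whose revenue reaches a threshold. We determine how far this scheme can be improved by *blind* schemes. These are bounded, continuous payment rules that may depend on the entire market outcome, but pay equally for equal revenue within each of finitely many groups that carry no information about the GenAI model. Every blind scheme has an equilibrium that is weakly worse, in profit, engagement and human share, than the outcome of a lottery assigning at most three revenue thresholds to the content niches. Conversely, given the distribution of the ratio of GenAI supply to demand, any lottery outcome can be approximated in all equilibria of a blind scheme. The best worst-equilibrium profit of blind schemes is therefore exactly the best lottery profit. This is at most $4-2\sqrt2\approx1.17$ times the best single-threshold profit, plus $O(\alpha\log(2/\alpha))$, where $\alpha$ is the matching elasticity. Examples with $\alpha\to0$ show that the constant cannot be lowered.

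## 1 Introduction

Generative AI (GenAI) supplies content almost for free, but not in the proportions that consumers want. A platform would like human creators to fill the resulting gaps. If it cannot tell how an item was made, however, any payment intended for humans is also collected by the GenAI items that land in the same niche. Compensation then makes GenAI more attractive, which raises the compensation that humans require. Existing work on creator incentives uses three kinds of instrument.

*Detection and disclosure:* The platform can label content and penalize undisclosed GenAI use (Wu, Zhang and Mehra 2026). This needs an informative detector.

*Payment for training data:* The platform can share GenAI revenue with the creators who supplied the data (Keinan and Ben-Porat 2025; Luo et al. 2026; Zhang et al. 2026). This needs access to the model's revenue or to an attribution signal.

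*Payment on observed revenue:* Chaimanowong (2026), in a model related to that of Yao et al. (2024), pays a fixed bonus on every item whose revenue reaches a threshold. That paper characterizes the equilibria and shows that the bonus can raise profit. Its December revision presents these schemes as the optimal implementable family.

A platform without a detector has many other options. It can run rank-order contests, divide a fund pro rata, pay only within a window of revenues, adjust payments to the state of the market, or treat randomly chosen niches differently. In this work we ask what bounded, continuous rules of all these kinds can guarantee across their equilibria. We obtain three results.

1. For all parameter values, the best guarantee equals the best profit of a *threshold lottery*. Such a lottery divides the niches at random into at most three public groups, each with its own revenue threshold (Proposition 4.3). Contests, windows and market feedback add nothing to the guarantee.
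2. Lotteries earn at most $4-2\sqrt2$ times the best single-threshold profit, plus $O(\alpha\log(2/\alpha))$ (Proposition 4.4). This bound is informative for small $\alpha$, and its constant is best possible (Proposition 5.1).
3. For every $\alpha$, there is a market with a high commission rate in which a lottery strictly beats every single threshold (Proposition 5.2). For small $\alpha$, a lottery can reduce the shortfall from the ideal profit by an arbitrarily large factor (Proposition 5.1).

The closest work is Chaimanowong (2026), from which we take the model and the form of the single-threshold equilibria. Proposition 4.5 there concerns a platform that can evaluate the GenAI density at each item, which blind schemes cannot do. (Numbering refers to the April version.) The idea of publicly splitting a population at random to exploit a non-concave payoff appears in the random crackdowns of Eeckhout, Persico and Todd (2010), and is related to ironing (Myerson 1981). Unequal treatment under a worst-equilibrium criterion appears in Winter (2004). Kambhampati, Toikka and Vohra (2024) show that randomization improves the guarantees of contracts when the agent's actions are unknown. Our fixed-point argument follows Athey (2001) in restricting attention to monotone profiles. The comparison of simple and optimal schemes by a worst-case ratio follows Dütting, Roughgarden and Talgam-Cohen (2019).

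## 2 Model

### 2.1 Basic Setups

We restate the single-period model of Chaimanowong (2026) in per-consumer terms. The space of niches is a compact set $\mathcal X\subset\mathbb R^d$. Consumers and creators have probability density $p$, and GenAI output has probability density $g$. Both densities are bounded above and away from zero. We write $\mathbb E$ and $\mathbb P$ for integration against $p$, and $\mathbb E[f;A]=\mathbb E[f\mathbf 1_A]$. Statements about niches hold almost everywhere. Put
$$z=g/p,\qquad \underline z=\operatorname{ess\,inf}z,\qquad \bar z=\operatorname{ess\,sup}z,$$
so that $\mathbb Ez=1$.

With probability $h(x)$, creator $x$ produces the item $x$ manually at cost $c>0$. Otherwise she draws an item from $g$ for free. Exit is strictly dominated, so we omit it. The *GenAI share* $M$ and the *supply per consumer* $s$ are
$$M=1-\mathbb Eh,\qquad s=h+Mz .$$
Thus $\mathbb Es=1$, and $sp$ is the density of content.

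Let $\alpha\in(0,1)$ be the matching elasticity, $\gamma\in(0,1)$ the commission rate, and $b=1-\gamma$. An item earns its creator the revenue $V(s)=bs^{-\alpha}$ and a bounded compensation $W\ge0$, which may depend on the niche and on the whole profile $s$. Define the total pay $T$ and the *reservation pay* $u$ by
$$T=V(s)+W,\qquad u=c+\mathbb E[Tz]. \tag{1}$$
Here $\mathbb E[Tz]$ is the expected pay of a GenAI draw. The strategy $h$ is an *equilibrium* if
$$T>u\ \Rightarrow\ h=1,\qquad T<u\ \Rightarrow\ h=0. \tag{2}$$
The *engagement* is $R=\mathbb Es^{1-\alpha}\le1$, and the platform's profit is $\Pi=\gamma R-\mathbb E[Ws]\le\gamma$. One outcome *dominates* another if it has weakly higher $\Pi$, weakly higher $R$ and weakly lower $M$.

**Lemma 2.1.** *Every equilibrium of every scheme satisfies $M>0$, $u>b$, $V(s)\le u$, and*
$$\mathbb E[(u-V(s))z;\,h=0]\ge c,\qquad \Pi=R+cM-\mathbb E\max\{T,u\}. \tag{3}$$

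The inequality says that manual creation is sustained by the risk that a GenAI draw lands in a poorly paid niche.

### 2.2 Compensation Schemes

The *revenue-threshold scheme* $(\underline v,w)$ pays $W=w\mathbf 1[V(s)\ge\underline v]$, where $\underline v,w\ge0$. Let $\Pi_{\rm thr}$ be the supremum of the profit over these schemes and all their equilibria.

**Definition 2.2.** A finite partition of $\mathcal X$ into cells $\mathcal X_j$ of positive measure is *blind* if $z$ has the same conditional distribution on every cell. A scheme is *blind* if, for some blind partition,
$$W(x)=\varphi_j\big(s(x),s\big)\qquad(x\in\mathcal X_j),$$
where each $\varphi_j\ge0$ is bounded and jointly continuous. The second argument ranges over profiles bounded above and away from zero, with the $L^1$ distance. The *guarantee* $\Gamma(W)$ is the infimum of $\Pi$ over the equilibria of $W$.

Since $V$ is invertible, dependence on $s(x)$ is the same as dependence on the item's revenue. No monotonicity is required. Smoothed rank-order prizes and capped pro-rata funds are blind schemes with a single cell.

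To allow random groups, we assume that each niche carries a public *ticket* $\theta(x)$, uniform on $[0,1]$ and independent of $z$. Formally, one replaces $\mathcal X$ by $\mathcal X\times[0,1]$, with $p$ and $g$ constant in the new coordinate.

### 2.3 Discussion and Comments

The ticket idealizes an A/B test in which many small niches are assigned independently to arms. It belongs to the niche, so a GenAI draw lands on a random ticket.

We allow the parameters of a scheme to be tuned to the distribution of $z$. The optimal pair $(\underline v,w)$ is tuned to the same information. What the platform lacks is the value of $z$ at any given niche.

Dividing the content space into finitely many fixed regions does not escape Definition 2.2 in the worst case. Since $p$ is a density, any distribution of $z$ can be realized by a model $g$ for which the chosen regions form a blind partition.

## 3 Threshold Lotteries

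Write $\operatorname{clip}(t,l,r)=\max\{l,\min\{t,r\}\}$. A revenue threshold $V(\sigma)$ corresponds to a supply level $\sigma$, which human creators fill as far as their number allows.

**Definition 3.1.** Let $\nu$ be a finitely supported distribution on $(0,\infty)$, and let the *level* $\sigma\sim\nu$ be a function of the ticket. For $M\in(0,1]$ and $u>0$, put
$$s=\operatorname{clip}(\sigma,Mz,Mz+1),\qquad A=\{Mz\ge\sigma\}.$$
The triple $(\nu,M,u)$ is a *threshold lottery* if

- (L1) $\mathbb Es=1$;
- (L2) $V(\sigma)\le u$ at every level;
- (L3) $\mathbb E[(u-V(Mz))z;A]\ge c$.

Its profit is defined as $\Pi=R+cM-u$, where $R=\mathbb Es^{1-\alpha}$. It is *tight* if (L3) is an equality, and *degenerate* if it has one level. Let $\Pi_{\rm lot}$ be the supremum of the profit over tight lotteries.

Every lottery has $u>b$. This follows from (L2) if some level is below $1$. Otherwise (L1) forces $s\equiv1$, and it follows from (L3).

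A tight lottery is an equilibrium outcome. Pay nothing on $A$, and top the pay up to $u$ elsewhere. The top-up is nonnegative, because outside $A$ either $s=\sigma$ or $s>1$. Then (1) and (2) hold with $h=s-Mz$, and (3) gives the profit in Definition 3.1.

**Lemma 3.2.**

1. *Every degenerate lottery is dominated by a tight degenerate lottery.*
2. *Every lottery is dominated by a tight lottery with at most three levels.*
3. *$\Pi_{\rm thr}$ is the supremum of the profit over degenerate lotteries.*

A sharp threshold can leave the game without an equilibrium (Chaimanowong 2026, Proposition 5.6). A short ramp removes this difficulty and pins down the outcome. For $\varepsilon,\delta>0$, define the blind scheme
$$W=\big(u+\varepsilon-V(s)\big)^+\cdot\operatorname{clip}\Big(\frac{\sigma-s}{\delta},0,1\Big). \tag{4}$$
It uses only the item's own revenue and ticket. It has an equilibrium by Lemma 4.1 below.

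**Proposition 3.3 (Implementation).** *Fix a tight lottery with outcome $(\Pi,R,M)$, and fix $\varepsilon>0$. For all small $\delta$, every equilibrium of (4) has an outcome $(\Pi',R',M')$ with*
$$\Pi'\ge\Pi-2\varepsilon,\qquad |R'-R|\le\varepsilon,\qquad |M'-M|\le\varepsilon .$$

## 4 Equilibrium Analysis

Given a blind partition, call a profile $s$ *ordered* if it is a nondecreasing function of $z$ on each cell. A platform that observes $z$ can break this order, by lifting a neglected niche above an unpaid niche that GenAI serves somewhat better. A blind platform cannot force such an outcome.

**Lemma 4.1.** *Every blind scheme has an ordered equilibrium.*

To reverse their order, two niches in the same cell would have to pass through equal supply. At that point they receive equal pay, and so they face the same incentive.

**Lemma 4.2.** *Under any scheme, an equilibrium that is ordered for some blind partition is dominated by a tight lottery with at most three levels.*

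In an ordered equilibrium, manual creation may occur on many separate ranges of $z$. The proof attaches prices to the two aggregate constraints (L1) and (L3). It shows that, at any such prices, a single threshold improves on the ordered profile niche by niche. A separation argument then produces the lottery.

**Proposition 4.3 (The Limit of Blind Compensation).** *For all $\alpha,\gamma,c,p,g$, every blind scheme has an equilibrium dominated by a tight lottery with at most three levels. Moreover,*
$$\sup_{W\text{ blind}}\Gamma(W)=\Pi_{\rm lot},$$
*and the supremum is approached by schemes (4) with at most three levels.*

Gradual adjustment also leads to ordered outcomes. Suppose that in round $n$ a fraction $\delta$ of the content is replaced. The new creators work manually with probability $h_n$, which on each cell is an $L$-Lipschitz function of the current supply $s_n(x)$. Then
$$s_{n+1}=(1-\delta)s_n+\delta h_n+\delta(1-\mathbb Eh_n)z .$$
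If $\delta(1+L)\le1$, this update preserves order. Hence any equilibrium reached as an $L^1$ limit from $s_0\equiv1$ or $s_0=z$ is ordered, and Lemma 4.2 applies to it.

It remains to compare $\Pi_{\rm lot}$ with $\Pi_{\rm thr}$. When $b$ is negligible, (L3) requires $u\ge c/G$, where $G=\mathbb E[z;A]$ is the probability that a GenAI draw is unpaid. Covering every under-supplied niche can make $G$ small and the bonus expensive. Leaving a random subset uncovered keeps the bonus cheap, at the price of uneven supply.

**Proposition 4.4 (The Value of a Lottery).** *There is an absolute constant $C$ such that, for all $\alpha,\gamma,c,p,g$,*
$$\Pi_{\rm thr}\le\Pi_{\rm lot}\le(4-2\sqrt2)\,\Pi_{\rm thr}+C\alpha\log(2/\alpha).$$

## 5 Examples

We specify each market by a finitely supported distribution of $z$. To realize it, take $p$ uniform on $[0,1]^2$, let $g$ be a step function of the first coordinate, and use the second coordinate as the ticket.

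### 5.1 Partially Collapsed GenAI Distribution

Fix $a\in(0,1)$ and a positive, finitely valued random variable $\zeta$ with mean $1-a$. Let $\pi=a\exp(-1/\alpha^2)$, and set
$$z=\begin{cases}\exp(1/\alpha^2)&\text{with probability }\pi,\\ \zeta/(1-\pi)&\text{otherwise,}\end{cases}\qquad c=ab+\gamma a^2 . \tag{5}$$
A share $a$ of GenAI output falls on a very small set of niches, where it earns almost nothing.

**Proposition 5.1.** *Fix any $\gamma\in(0,1)$.*

1. *For every $K<4-2\sqrt2$, there are $a$ and $\zeta$ such that the market (5) has $\Pi_{\rm lot}>K\,\Pi_{\rm thr}$ for all small $\alpha$. Here $\Pi_{\rm thr}$ stays bounded away from zero as $\alpha\to0$, so the constant in Proposition 4.4 cannot be lowered.*
2. *If $\zeta\equiv1-a$, then for all small $\alpha$ we have $\gamma-\Pi_{\rm lot}<2\sqrt a\,(\gamma-\Pi_{\rm thr})$.*

The lottery in part 1 is simple. Slightly less than a fraction $2-\sqrt2\approx0.586$ of the niches receive the threshold $\underline v=1-\gamma$, and the others receive no compensation.

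### 5.2 Three-Level GenAI Distribution

Lotteries can also help when GenAI is nearly perfect. Let $\xi$ be uniform on $\{-3,-2,5\}$, let $\kappa=\alpha(1-\alpha)/2$, and set
$$z=1+\eta\xi,\qquad c=\tfrac{32}{5}\kappa\eta^2,\qquad \gamma=1-\eta^3 . \tag{6}$$

**Proposition 5.2.** *For each fixed $\alpha\in(0,1)$, the market (6) satisfies $\Pi_{\rm lot}-\Pi_{\rm thr}\ge\kappa\eta^2/80-O(\eta^3)$ as $\eta\to0$.*

Both families lie outside the range $\gamma\le2\alpha/(1+\alpha)$ assumed in Proposition 4.5 of Chaimanowong (2026).

## 6 Conclusion

Among blind schemes judged by their worst equilibrium, randomly assigned revenue thresholds achieve everything that can be achieved, and three groups suffice. For small $\alpha$, the largest gain over a single threshold is the factor $4-2\sqrt2$, up to a vanishing additive term.

We have not shown that this additive term can be removed, so the exact worst-case ratio at a fixed $\alpha$ remains open. Our upper bounds also do not cover unordered equilibria, which a platform might reach through discontinuous rules or by coordinating creators.

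# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Since $\mathbb Ez=1$, (1) reads $\mathbb E[(u-T)z]=c$. We have $T\ge u$ on $\{h>0\}$ and $T\ge V(s)$ everywhere. This gives the inequality in (3). In particular $\mathbb P(h=0)>0$, so $M>0$.

Suppose $u\le b$. A niche with $s<1$ would have $T>u$, hence $h=1$ and $s>1$. So $s\ge1$, which forces $s\equiv1$ and $T\ge b\ge u$. This contradicts $c>0$, and therefore $u>b$. If $V(s)>u$ at a niche, then $h=1$ and $s>1$ there, so $V(s)<b<u$, which is absurd.

Finally, (2) gives $\mathbb E[Th]=u(1-M)+\mathbb E(T-u)^+$. Hence
$$\mathbb E[Ts]=\mathbb E[Th]+M(u-c)=\mathbb E\max\{T,u\}-cM .$$
Since $\mathbb E[V(s)s]=bR$, we have $\Pi=R-\mathbb E[Ts]$. ∎

### A.2 Proof of Lemma 3.2

For $t>0$, define
$$M_t=\frac1{\mathbb E\max\{z,t\}},\qquad s_t=M_t\max\{z,t\},\qquad R_t=\mathbb Es_t^{1-\alpha}.$$
These are the profiles in Proposition 5.3 of Chaimanowong (2026). They satisfy
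$$s\ge M_tz\ \text{ and }\ \mathbb Es=1\quad\Longrightarrow\quad \mathbb Es^{1-\alpha}\le R_t. \tag{7}$$
Indeed, $s\ge s_t$ wherever $s_t>tM_t$. Concavity therefore gives
$$s^{1-\alpha}-s_t^{1-\alpha}\le(1-\alpha)s_t^{-\alpha}(s-s_t)\le(1-\alpha)(tM_t)^{-\alpha}(s-s_t),$$
and the right side has mean zero. Since $M_t$ is nonincreasing in $t$, (7) shows that $R_t$ is nondecreasing.

*Part 1.* A degenerate lottery has $\sigma\le1$, as otherwise $s>1$ everywhere. Hence $s=s_t$ and $M=M_t$ for $t=\sigma/M$. At $u=V(\sigma)$, the left side of (L3) equals
$$D(t)=\mathbb E\big[(V(tM_t)-V(M_tz))^+z\big].$$
If $D(t)\le c$, lower $u$ until (L3) is tight. This preserves (L2) and does not lower the profit.

Suppose $D(t)>c$. The function $D$ is continuous and vanishes on $[\bar z,\infty)$, so $D(t')=c$ for some $t'>t$. The degenerate lottery at $t'$ with reservation pay $V(t'M_{t'})$ is tight and pays no compensation. Its profit is $\gamma R_{t'}\ge\gamma R_t$. For the original lottery, (L2) and (L3) give
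$$cM\le\mathbb E[(u-V(s))s;A]\le\mathbb E[(u-V(s))s]=u-bR_t .$$
Its profit is therefore at most $\gamma R_t$, and it is dominated.

*Part 2.* Let $\sigma_0=(b/u)^{1/\alpha}<1$ and $m(\sigma)=\mathbb E\operatorname{clip}(\sigma,Mz,Mz+1)$ for constant $\sigma$. The function $m$ is continuous and nondecreasing. Conditions (L1) and (L2) give $m(\sigma_0)\le1$, and clearly $m(1)\ge1$. Choose $\hat\sigma\in[\sigma_0,1]$ with $m(\hat\sigma)=1$. By (7), the single level $\hat\sigma$ yields at least the engagement of $\nu$.

If this level satisfies (L3) with the given $M$ and $u$, apply Part 1. Otherwise some mixture of $\nu$ and the point mass at $\hat\sigma$ is tight, and it dominates the original lottery. Keep $M$, $u$ and the finite support of this mixture fixed. Maximize $R$ over the weights, subject to total mass one, (L1), and equality in (L3). This linear program has three equality constraints, so it has an optimal vertex with at most three positive weights.

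*Part 3.* Under $(\underline v,w)$, the pay $T$ is a strictly decreasing function of $s$. Suppose an equilibrium has $\mathbb P(h=1)>0$. Those niches have $s>1$ and $T\ge u$. Any niche with $s<1$ would then have $T>u$ and $h=1$, which is impossible. So $\mathbb Es>1$, a contradiction.

Thus $T\le u$ everywhere. All niches with $h>0$ have $T=u$, so they share one supply $\sigma$, and the others have $Mz\ge\sigma$. If $h\equiv0$, take $\sigma=\underline z$. By Lemma 2.1, the equilibrium is a degenerate lottery with the same profit.

For the converse, it suffices by Part 1 to consider a tight degenerate lottery. Put $t=\sigma/M$. If $u=V(\sigma)$, the lottery is an equilibrium with $w=0$. If $u>V(\sigma)$ and $\mathbb P(z=t)=0$, it is an equilibrium of $(V(\sigma),u-V(\sigma))$. If $u>V(\sigma)$ and $t$ is an atom, take non-atoms $t'\uparrow t$. Then $\{z\ge t'\}\downarrow\{z\ge t\}$. Hence $M_{t'}$, $R_{t'}$ and the reservation pay making (L3) tight converge to their values at $t$, and (L2) eventually holds. ∎

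### A.3 Proof of Proposition 3.3

Let $\underline\sigma$ be the lowest level, and take $\delta<\underline\sigma$. Unprimed symbols refer to the lottery, and primed symbols to an arbitrary equilibrium of (4). By construction:

- $T'\le\max\{V(s'),u+\varepsilon\}$ everywhere;
- $T'=V(s')$ where $s'\ge\sigma$;
- $T'\ge u+\varepsilon$ where $s'\le\sigma-\delta$.

*Part 1 (If $u'>u$, then $M'\ge M$).* Suppose $u'>u$ and $M'<M$. Where $h'=0$, we have $s'=M'z<s$. Where $h'>0$, we have $T'\ge u'>V(\sigma)$, so $s'<\sigma$. Also $s'<Mz+1$, so again $s'<s$. This contradicts $\mathbb Es'=\mathbb Es$.

*Part 2 ($u'<u+\varepsilon$).* Suppose $u'\ge u+\varepsilon$. Lemma 2.1 then gives $T'\le u'$ everywhere. By Part 1, on $A$ we have $s'\ge Mz\ge\sigma$, and so $T'\le V(Mz)$. This yields the contradiction
$$c=\mathbb E[(u'-T')z]\ge\mathbb E[(u+\varepsilon-V(Mz))z;A]>c .$$
Hence $u'<u+\varepsilon$. It follows that $h'=1$ wherever $s'\le\sigma-\delta$, and therefore
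$$s'\ge\operatorname{clip}(\sigma-\delta,M'z,M'z+1). \tag{8}$$

*Part 3 ($M'\ge M(1-\delta/\underline\sigma)$).* Suppose not. Then $u'\le u$ by Part 1. On $\{h'=0\}$ we have $M'z>\sigma-\delta\ge\sigma(1-\delta/\underline\sigma)$, so $\{h'=0\}\subset A$. Lemma 2.1 now gives the contradiction
$$c\le\mathbb E[(u'-V(M'z))z;h'=0]<\mathbb E[(u-V(Mz))z;h'=0]\le c .$$

*Part 4 (Conclusion).* Part 3 and (8) give $s'\ge s-\delta(1+\bar z/\underline\sigma)$. The two profiles have equal means, so $\mathbb E|s'-s|\le2\delta(1+\bar z/\underline\sigma)$. Also $(M'-M)\mathbb E[z;A]\le\mathbb E|s'-s|$. Hence $M'\to M$ and $R'\to R$ as $\delta\to0$, uniformly over equilibria. Finally, $V(s')\le u'<u+\varepsilon$ gives $\max\{T',u'\}\le u+\varepsilon$. By (3), $\Pi'\ge R'+cM'-u-\varepsilon$. ∎

### A.4 Proof of Lemma 4.1

Let $\mathcal K$ be the set of ordered profiles with $0\le s\le1+\bar z$ and $\mathbb Es=1$. It is nonempty and convex. It is compact in $L^1$ by Helly's selection theorem and dominated convergence.

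*Part 1 (Normalization).* For a bounded ordered function $f$, let $Q(f)=\operatorname{clip}(f,Mz,Mz+1)$, with $M\in[0,1]$ chosen so that the mean is $1$. Such an $M$ exists, because the mean is continuous in $M$, at most $1$ at $M=0$, and at least $1$ at $M=1$. The clipped function is pointwise nondecreasing in $M$, so all such choices give the same element $Q(f)\in\mathcal K$. If $f_n\to f$ in $L^1$, every limit point of the corresponding $M_n$ is a valid choice for $f$. Hence $Q$ is continuous.

*Part 2 (Fixed point).* Let $\bar W$ bound the scheme, and put $\bar u=V(1/2)+\bar W$. Choose $0<\varepsilon<\underline z/2$ with $V(\varepsilon)>\bar u$. On the compact set $[0,1+\bar z]\times\mathcal K$, define
$$T_j(\tau,s)=V(\tau\vee\varepsilon)+\varphi_j(\tau\vee\varepsilon,s\vee\varepsilon),\qquad T_j^n(\tau,s)=\min_{\tau'}\{T_j(\tau',s)+n|\tau-\tau'|\}.$$
Each $T^n_j$ is continuous and $n$-Lipschitz in $\tau$, and $T^n_j\to T_j$ uniformly. Write $T^n[s](x)=T^n_j(s(x),s)$ for $x\in\mathcal X_j$, and $u^n[s]=c+\mathbb E[T^n[s]z]$.

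The function $\tau\mapsto\tau+T_j^n(\tau,s)/n$ is nondecreasing. Therefore
$$s\longmapsto Q\Big(s+\frac{T^n[s]-u^n[s]}n\Big)$$
is a continuous map from $\mathcal K$ to itself. By Schauder's theorem it has a fixed point $s_n$, with an associated $M_n$. Put $h_n=s_n-M_nz$. Then $h_n\in[0,1]$ and $\mathbb Eh_n=1-M_n$. The fixed-point equation forces $h_n=1$ where $T^n[s_n]>u^n[s_n]$, and $h_n=0$ where $T^n[s_n]<u^n[s_n]$.

Pass to a subsequence along which $M_n\to M$ and $s_n\to s\in\mathcal K$, both in $L^1$ and almost everywhere. The pay converges boundedly almost everywhere, so the reservation pay converges too. A strict inequality between the two limits holds for all large $n$. Thus $h=s-Mz$ satisfies (1) and (2) for the truncated pay $T_j$.

*Part 3 (The truncation is inactive).* If $u\le\bar u$, a niche with $s<\varepsilon$ would have $T\ge V(\varepsilon)>u$, hence $s\ge1$, which is absurd. If $u>\bar u$, then $h>0$ implies $T>\bar u$, hence $h\le s<1/2$. So $M\ge1/2$ and $s\ge\underline z/2>\varepsilon$. In both cases $s\ge\varepsilon$, and $h$ is an equilibrium of the original scheme. ∎

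### A.5 Proof of Lemma 4.2

Take $M$ and $u$ from the equilibrium, and put
$$y=Mz,\qquad \sigma_0=(b/u)^{1/\alpha},\qquad \bar\sigma=1+M\bar z,\qquad k(y)=\frac yM\,(u-V(y))^+ .$$
The function $k$ is nonnegative and nondecreasing.

Fix a cell. Until the final paragraph, expectations are conditional on it. By Lemma 2.1, $s=S(y)$ on this cell, where $S$ is nondecreasing and $y\vee\sigma_0\le S(y)\le y+1$ on a set $Y\subset[M\underline z,M\bar z]$ of full measure. For $\sigma\in[\sigma_0,\bar\sigma]$, let $S_\sigma(y)=\operatorname{clip}(\sigma,y,y+1)$.

*Part 1 (One threshold is better at any prices).* Let $f$ be continuous and concave, and let $\ell\ge0$. Define
$$J_S(y)=f(S(y))-f(y\vee\sigma_0)-\ell\,k(y)\mathbf 1[S(y)>y].$$
We claim that $J_{S_\sigma}\ge J_S$ on $Y$ for some $\sigma\in[\sigma_0,\bar\sigma]$.

Let $\sigma^*$ maximize $f$ on $[\sigma_0,\bar\sigma]$. Replacing $S(y)$ by $\min\{S(y),y\vee\sigma^*\}$ preserves monotonicity and the bounds on $S$, and does not lower $J_S$. So we may assume that $S(y)\le\sigma^*$ whenever $S(y)>y$. Note that $S(y)=y$ implies $y\ge\sigma_0$ and $J_S(y)=0$. Set
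$$Y_+=\{y\in Y:J_S(y)>0\},\qquad N=\{y\in Y:S(y)=y\text{ and }y>y'\text{ for all }y'\in Y_+\},$$
and let $\sigma=\min\{\sigma^*,\inf N\}\in[\sigma_0,\sigma^*]$, with $\inf\emptyset=\infty$.

For $y'\in Y_+$ and $n\in N$, monotonicity gives $S(y')\le S(n)=n$. Hence $y'<S(y')\le\sigma$ for every $y'\in Y_+$. Now consider any $y\in Y$.

- If $y\ge\sigma$, then $y\notin Y_+$, so $J_S(y)\le0=J_{S_\sigma}(y)$.
- If $y<\sigma$ and $S(y)>y$, then $y$ lies below all of $N$. Monotonicity gives $S(y)\le S_\sigma(y)\le\sigma^*$. Since $f$ is nondecreasing on $[\sigma_0,\sigma^*]$, we get $J_S(y)\le J_{S_\sigma}(y)$.
- If $y<\sigma$ and $S(y)=y$, then $y\notin N$, so some $y'\in Y_+$ satisfies $y\le y'<\sigma$. On $[\sigma_0,\sigma)$, the function
$$J_{S_\sigma}(y)=f(\min\{\sigma,y+1\})-f(y)-\ell k(y)$$
is nonincreasing. This follows from concavity of $f$ where $y+1\le\sigma$, and from monotonicity of $f$ elsewhere. By the previous case, $J_{S_\sigma}(y)\ge J_{S_\sigma}(y')\ge J_S(y')>0=J_S(y)$.

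This proves the claim.

*Part 2 (Separation).* Return to the original $S$, and define
$$\Theta(S)=\big(\mathbb ES,\ \mathbb ES^{1-\alpha},\ \mathbb E[k(y);S(y)=y]\big).$$
The first two coordinates of $\Theta(S_\sigma)$ are continuous in $\sigma$. The third equals $\mathbb E[k(y);y\ge\sigma]$, which is bounded and upper semicontinuous. Hence
$$\mathcal C_0=\{(\Theta_1(S_\sigma),\Theta_2(S_\sigma),\iota):\sigma\in[\sigma_0,\bar\sigma],\ 0\le\iota\le\Theta_3(S_\sigma)\}$$
is compact, and $\mathcal C=\operatorname{conv}\mathcal C_0-(\{0\}\times\mathbb R_{\ge0}^2)$ is closed and convex.

Suppose $\Theta(S)\notin\mathcal C$. Then some linear functional $(\ell_1,\ell_2,\ell_3)$ is strictly larger at $\Theta(S)$ than its supremum on $\mathcal C$. Necessarily $\ell_2,\ell_3\ge0$. Take $f(\tau)=\ell_1\tau+\ell_2\tau^{1-\alpha}$ and $\ell=\ell_3$. The value of the functional at $\Theta(S)$ is $\mathbb EJ_S$ plus a constant that does not depend on $S$. This contradicts Part 1.

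So each cell $\mathcal X_j$ has a finitely supported distribution $\nu_j$ on $[\sigma_0,\bar\sigma]$ under which the mean of $\Theta(S_\sigma)$ matches $\Theta(S)$ in the first coordinate, and is at least as large in the other two. All cells have the same distribution of $z$. With $\nu=\sum_j\mathbb P(\mathcal X_j)\nu_j$, the triple $(\nu,M,u)$ therefore satisfies (L1) and (L2), and it satisfies (L3) by (3). It has the same $M$ as the equilibrium and weakly higher $R$. By (3), it also has weakly higher profit. Lemma 3.2(2) completes the proof. ∎

### A.6 Proof of Proposition 4.3

Lemmas 4.1 and 4.2 give the first statement, and hence $\Gamma(W)\le\Pi_{\rm lot}$ for every blind $W$. By Lemma 3.2(2), tight lotteries with at most three levels approach $\Pi_{\rm lot}$. By Proposition 3.3, the guarantees of the corresponding schemes (4) do so as well. ∎

### A.7 Proof of Proposition 4.4

The first inequality follows from Lemma 3.2. For the second, put
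$$a=1-\mathbb Ez^{1-\alpha},\qquad \lambda=a-c,\qquad \mu=c-ab,\qquad G_t=\mathbb E[z;z\ge t],\qquad e_\alpha=\alpha\log(2/\alpha).$$
The scheme $W=0$ has an equilibrium by Lemma 4.1. By A.2 its profile is some $s_t$, so (7) with $s=z$ gives
$$\Pi_{\rm thr}\ge\gamma(1-a). \tag{9}$$
We repeatedly use the inequality $x^{1-\alpha}\le x+\alpha$ for $x\ge0$.

*Part 1 (An upper bound for lotteries).* Fix a lottery with profit $\Pi$, and let $h=s-Mz$. Subadditivity gives
$$R\le\mathbb Eh^{1-\alpha}+M^{1-\alpha}(1-a)\le1-aM+2\alpha .$$
Let $\tau=\min\{\sigma/M,1/\alpha\}$ and $G=\mathbb E[z;z\ge\tau]=\mathbb EG_\tau$. On $A$ we have $V(Mz)\ge bz^{-\alpha}$. On $\{z\ge\tau\}\setminus A$ we have $z>1$, so $u>bz^{-\alpha}$. Hence (L3) gives
$$c\le\mathbb E[(u-bz^{-\alpha})z;z\ge\tau]=uG-b(1-a)+b\,\mathbb E[z^{1-\alpha};z<\tau]\le(u-b)G+ab+\alpha .$$
Combining the two bounds, we obtain
$$\Pi\le\gamma-\lambda M-\frac\mu G+\frac{3\alpha}G. \tag{10}$$

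All implied constants below are absolute. By enlarging $C$, we may assume that $\alpha$ is smaller than any given absolute constant. If $a\le1/7$, then (9) gives $\Pi_{\rm lot}\le\gamma\le\frac76\Pi_{\rm thr}$, and $\frac76<4-2\sqrt2$. So assume $a>1/7$. For $t\le1/\alpha$ we have $1-G_t\le\alpha^{-\alpha}(1-a)$, and so
$$G_t\ge a-O(e_\alpha)\ge1/8. \tag{11}$$
If $\lambda\le0$, then $\mu>0$, and (10) gives $\Pi\le\gamma-\lambda-\mu+O(\alpha)=\gamma(1-a)+O(\alpha)$. This case follows from (9). So assume $\lambda>0$, in which case $\lambda,|\mu|\le1$.

*Part 2 (A lower bound for single thresholds).* Let $t\in[\alpha,1/\alpha]$. Both $M_t$ and $tM_t$ lie in $[\alpha/2,1]$. Also $\mathbb E[z^{1-\alpha};z<t]\ge\alpha^\alpha(1-G_t)$. Therefore
$$V(tM_t)\le b+O(e_\alpha),\qquad \mathbb E[V(M_tz)z;z\ge t]\le b(G_t-a)+O(e_\alpha).$$
By (11), the level $tM_t$ satisfies (L2) and (L3) for some $u=b+\mu^+/G_t+O(e_\alpha)$.

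In the profile $s_t$, manual content occurs only where $s_t\le1$, and $s_t\le\max\{z,1\}$ everywhere. Hence
$$R_t\ge(1-M_t)+M_t\,\mathbb E[z\max\{z,1\}^{-\alpha}]\ge1-aM_t-\alpha .$$
Lemma 3.2(3) now gives
$$\Pi_{\rm thr}\ge\gamma-\lambda M_t-\frac{\mu^+}{G_t}-O(e_\alpha). \tag{12}$$
For $t\le\alpha$, both $M_t$ and $G_t$ lie in $[1-\alpha,1]$. So (12) extends to all $t\in(0,1/\alpha]$.

Taking $t=1/\alpha$, where $M_t\le\alpha$, gives $\Pi_{\rm thr}\ge\gamma-\mu^+/a-O(e_\alpha)$. If $\mu\le0$, we are done, because $\Pi_{\rm lot}\le\gamma$. Otherwise $\gamma-\mu/a=\lambda/a$, and so
$$\lambda\le a\,\Pi_{\rm thr}+O(e_\alpha). \tag{13}$$

*Part 3 (Comparison).* Apply (12) at $t=\tau$, and average over the levels of the lottery with weights $G_\tau/G$. The resulting term $\mu/G$ cancels the one in (10), leaving
$$\Pi-\Pi_{\rm thr}\le\lambda\Big(\frac{\mathbb E[G_\tau M_\tau]}G-M\Big)+O(e_\alpha). \tag{14}$$

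Let $H=1-M$ and $\bar h=\mathbb E[h\mid\sigma]\in[0,1]$, so that $\mathbb E\bar h=H$. Since $h\le(\sigma-Mz)^+$, we have $1/M_{\sigma/M}\ge1+\bar h/M$. By convexity in $\bar h$,
$$M_\tau\le\frac M{M+\bar h}+\alpha\le1-\frac{\bar h}{1+M}+\alpha .$$
By (11), $\mathbb E[G_\tau\bar h]\ge(a-O(e_\alpha))H$. Also $\mathbb E[G_\tau(1-\bar h)]\le M$. These two expectations sum to $G$, so
$$\frac{\mathbb E[G_\tau\bar h]}G\ge\frac{aH}{aH+M}-O(e_\alpha).$$
The bracket in (14) is therefore at most $d+O(e_\alpha)$, where
$$d=H-\frac{aH}{(1+M)(aH+M)}=\frac{MH}{1+M}\cdot\frac{1+M-aM}{aH+M}\in[0,1].$$
The identity $a(1+M-aM)=aH+M-M(1-a)^2$ gives
$$ad\le\frac{M(1-M)}{1+M}\le3-2\sqrt2,$$
where the last expression in $M$ is maximized at $M=\sqrt2-1$. By (13) and (14), $\Pi-\Pi_{\rm thr}\le(3-2\sqrt2)\Pi_{\rm thr}+O(e_\alpha)$. ∎

### A.8 Proof of Proposition 5.1

Here $a$ is the parameter in (5), and $o(1)$ refers to $\alpha\to0$ with $a$, $\zeta$ and $\gamma$ fixed. The collapsed niches contribute $a\exp(-1/\alpha)$ to $\mathbb Ez^{1-\alpha}$, so $\mathbb Ez^{1-\alpha}\to1-a$. By (9), $\Pi_{\rm thr}\ge\gamma(1-a)-o(1)$. Define
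$$\Phi(M,G)=1-a(1-a)M-\frac{a^2}G .$$
The collapsed niches ensure $G\ge a$ in (10). Hence, uniformly over lotteries,
$$\Pi\le\gamma\Phi(M,G)+o(1). \tag{15}$$

Both constructions below give a fraction $\rho<1$ of the tickets a fixed level, and we call those niches eligible. Only eligible niches will have manual creation, so $M\ge1-\rho$. The remaining tickets receive a fixed level below $(1-\rho)\min\zeta$, which places them in $A$. We choose $u$ to make (L3) tight.

Outside the collapsed niches, supply stays in a fixed compact subset of $(0,\infty)$. Hence, with $G=\mathbb E[z;A]$,
$$R=1-aM+o(1),\qquad u=\frac{c+b(G-a)}G+o(1)=b+\frac{\gamma a^2}G+o(1).$$
Since $V(\sigma)\to b$ at each fixed level, (L2) holds for small $\alpha$. The profit of such a lottery is $\gamma\Phi(M,G)+o(1)$.

*Part 1.* Let $a=1-\varepsilon$ and $Z=1+\sqrt2$. Let $\zeta=Z$ with probability $\varepsilon/(Z(1+Z))$. Otherwise let $\zeta$ take the value, of order $\varepsilon$, that makes its mean $\varepsilon$. The low, middle and collapsed niches then receive the shares $\varepsilon Z/(1+Z)$, $\varepsilon/(1+Z)$ and $1-\varepsilon$ of GenAI output. For $G\in[1-\varepsilon,1]$,
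$$\Phi(M,G)=\varepsilon(2-M)-(1-G)+O(\varepsilon^2).$$

A degenerate lottery with $t=\sigma/M$ falls into one of three cases.

- If $t$ is at most the low value of $z$, then $M=G=1$.
- If $t$ exceeds the low value but not the middle value, then $1-G=\varepsilon Z/(1+Z)$ and $M\ge1/(1+t)\ge1/(1+Z)-o(1)$.
- If $t$ exceeds the middle value, then $1-G=\varepsilon$.

In each case $\Phi\le\varepsilon+O(\varepsilon^2)+o(1)$. By (15) and Lemma 3.2(3), $\Pi_{\rm thr}\le\gamma\varepsilon+O(\varepsilon^2)+o(1)$.

Now give the level $1$ to a fraction $\rho<2-\sqrt2=1-1/Z$. Let $M$ solve $M=1-\rho\,\mathbb P(z=\underline z)(1-M\underline z)$. Then $1-\rho\le M\le1-\rho+O(\varepsilon)+o(1)$. In particular $MZ>1$, so only the eligible low niches have manual creation, and (L1) holds. Thus $1-G=\rho\varepsilon Z/(1+Z)$, and
$$\Pi_{\rm lot}\ge\gamma\varepsilon\Big(1+\frac\rho{1+Z}\Big)-O(\varepsilon^2)-o(1).$$
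As $\rho\uparrow2-\sqrt2$, the bracket tends to $4-2\sqrt2$. Choosing first $\rho$, then $\varepsilon$, and then $\alpha$ proves the claim.

*Part 2.* A degenerate lottery has either $M=G=1$ or $G=a$. In both cases $\Phi\le1-a$, so $\gamma-\Pi_{\rm thr}\ge\gamma a-o(1)$.

Give the level $2$ to a fraction $\rho=1/(1+\sqrt a)$. Every eligible niche that is not collapsed has $h=1$. Hence $M\to\sqrt a/(1+\sqrt a)$ and $G=\sqrt a$, so $\Phi\to1-2a^{3/2}+a^2$. Therefore $\gamma-\Pi_{\rm lot}\le\gamma(2a^{3/2}-a^2)+o(1)$, and the claim follows. ∎

### A.9 Proof of Proposition 5.2

A profile $s=1+O(\eta)$ with mean $1$ has $R=1-\kappa\operatorname{Var}s+O(\eta^3)$. With $G=\mathbb E[z;A]$, condition (L3) gives $u\ge c/G$.

Consider a degenerate lottery, and write $\max\{\sigma/M,\underline z\}=1+\eta\tau$ with $\tau\in[-3,5]$. Its profit is at most
$$R-c\Big(\frac1G-1\Big)=1-\kappa\eta^2B(\tau)+O(\eta^3),\qquad B(\tau)=\operatorname{Var}\max\{\xi,\tau\}+\frac{32}5\cdot\frac{\mathbb P(\xi<\tau)}{\mathbb P(\xi\ge\tau)},$$
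uniformly in $\tau$. We have $B(-3)=38/3$. On $(-3,-2]$ we have $B\ge98/9+16/5$, and on $(-2,5]$ we have $B\ge64/5$. Both bounds exceed $38/3$, so
$$\Pi_{\rm thr}\le1-\tfrac{38}3\kappa\eta^2+O(\eta^3).$$

Now give the level $1$ to a fraction $3/10$ of the tickets, and the level $1/2$ to the rest. Take $M=1/(1+5\eta/8)$. For small $\eta$, the complement of $A$ consists of the niches with level $1$ and $\xi<0$. It has mass $1/5$, and $G=4/5+\eta/2$. So $\mathbb Es=1/5+MG=1$, which is (L1).

Making (L3) tight gives $u=c/G+O(\eta^3)$. Then (L2) holds for small $\eta$, since $V(1/2)=O(\eta^3)$. Finally,
$$\operatorname{Var}s=\eta^2\,\mathbb E\big[(\xi-\tfrac58)^2;A\big]+O(\eta^3)=\Big(\frac{38}3-\frac{13}{10}-\frac5{16}\Big)\eta^2+O(\eta^3),$$
and $u-cM=\frac85\kappa\eta^2+O(\eta^3)$. Since $\frac{13}{10}+\frac5{16}-\frac85=\frac1{80}$, this lottery has profit $1-(\frac{38}3-\frac1{80})\kappa\eta^2+O(\eta^3)$. ∎
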